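# A Distribution-Free Forecast Horizon for Tie-Breaking in Regeneration Point Problems with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Equipment replacement and capacity expansion call for a sequence of discrete choices with no natural final date. Only the first choice must be made now. One therefore seeks a *forecast horizon*, a finite stretch of data that settles this choice whatever comes later (see the survey of Chand, Hsu, and Sethi [2002]).

Early existence results ask for a unique optimum (Bean and Smith [1984]). Ryan, Bean, and Smith [1987, 1992] allow ties and break them lexicographically. Theorem 11 of their 1987 report states that, in a regeneration point problem, their algorithm stops with an optimal initial policy provided the finite horizon optimal sets converge in the Hausdorff metric. This hypothesis concerns the entire future, and the theorem gives no bound on the stopping time. They verify the hypothesis for the stationary knapsack problem of Shapiro and Wagner [1967]. Lortz, Dolinskaya, Ghate, and Smith [2015] later gave necessary and sufficient conditions for finite detection of an optimal initial decision. The length of the horizon is a separate matter. Even in finite stationary models it can be unbounded as the interest rate varies (Lewis and Paul [2019]).

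In this paper we remove the convergence hypothesis, and bound the stopping time, for problems whose data vary randomly from period to period. Suppose that policies have integer durations at most $\tau$ and that the menus of policies offered in different periods are independent and identically distributed. We prove that **the tie-breaking algorithm stops with probability at least $1-\epsilon$ by a time depending only on $\tau$ and $\epsilon$.** The same time serves for every distribution and every positive interest rate. Costs may have atoms or heavy tails, may be dependent within a period, and may be infinite for some policies. A similar bound follows for arbitrary menus taken in random order. When discounted costs are summable, we also show that Hausdorff convergence holds almost surely.

The general bound comes from a compactness argument. It is computable, but we have no closed form for it. Examples show that it must grow at least like $\epsilon^{-\lfloor\tau/2\rfloor}$, and that it fails under short-range dependence, without discounting, or with incommensurable durations.

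The closest probabilistic results concern undiscounted optimal paths under a fixed distribution. Merlet [2010] proves the memory loss property of Mairesse [1997] for generic i.i.d. max-plus matrices. Lember and Koloydenko [2010] and Ahlberg [2015] construct blocks of data that force optimal paths through one node, for a class of hidden Markov models and for nonconstant i.i.d. edge weights, respectively. We borrow their idea of waiting for a favorable block. To obtain a bound valid for all distributions, we must also treat exact ties and costs of unrelated orders of magnitude.

Section 2 states the problem. Section 3 shows how paths can be connected and made to meet. Section 4 studies a limit of problems with varying distributions and interest rates. Section 5 contains the main theorem, its consequences, and the examples. Section 6 concludes.

## 2 Problem Definition and Assumptions

Fix an integer $\tau\ge1$ and a discount factor $\alpha=e^{-r}\in(0,1)$. A *menu* consists of costs $c(1),\dots,c(\tau)\in\mathbb R\cup\{+\infty\}$, at least one of them finite, and a priority order on the durations $1,\dots,\tau$. Each node $t=0,1,2,\dots$ has a menu. Choosing the policy of duration $d$ at time $t$ is represented by the *arc* $(t,d)$ from $t$ to $t+d$, with cost $\alpha^tc_t(d)$. The arc is *available* if this cost is finite.

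If several policies have the same duration, we keep the cheapest, breaking ties by priority. If policies may be cut short, as when excess capacity is ignored, we replace $c(d)$ by $\min_{d'\ge d}c(d')$.

Unless stated otherwise, the menus are i.i.d. with an arbitrary law $\mu$. For instance, $c_t(d)$ may be the cost of buying a machine of random vintage $t$ and keeping it for $d$ periods. It may also be the random price of a facility that covers $d$ periods of linear demand growth. As usual for forecast horizons, the planner learns the actual menus as the horizon is extended.

A *path* is a sequence of consecutive available arcs, and a *strategy* is an infinite path from $0$. A node reached by a path from $0$ is a *decision epoch*. For a decision epoch $T$, let $\Pi^*(T)$ be the set of strategies that begin with a cheapest path from $0$ to $T$.

The data are *summable* if $\sum_t\alpha^t\bar c_t<\infty$, where $\bar c_t$ is the largest finite $|c_t(d)|$. By the Borel–Cantelli lemma, this holds almost surely if $E\log^+\bar c_0<\infty$. For summable data, total cost is continuous on the compact space of strategies, so the set $\Pi^*$ of optimal strategies is nonempty and closed. We need summability only when we refer to infinite horizon optimality.

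Paths with the same starting node are ordered lexicographically, by the priority at the node where they first differ.

**Definition:** *A geodesic is the lexicographically least of the cheapest paths between its endpoints. A ray is an infinite path all of whose finite subpaths are geodesics.*

Every subpath of a geodesic is a geodesic. Hence two geodesics from one node that share a later node agree up to that node. Whether a path from $x$ to $y$ is a geodesic depends only on the menus in $[x,y)$, and is unchanged if the path and these menus are translated together.

The *rate* of an arc is
$$\gamma_t(d)=\frac{c_t(d)}{1+\alpha+\dots+\alpha^{d-1}},$$
so that its cost is $\gamma_t(d)\sum_{s=t}^{t+d-1}\alpha^s$. Subtracting a constant from all rates does not change the geodesics.

## 3 Connecting and Meeting of Paths

In this section we develop two tools. The first lets one path catch another, much as a synchronizing word does in an automaton. The second forces nearly optimal paths to meet.

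A *pattern* is a sequence $B=(B_0,\dots,B_{W-1})$ of nonempty sets of durations, with $W\ge\tau$. When it is placed at $t$, its arcs are the $(t+s,d)$ with $d\in B_s$. A path *conforms* if each of its arcs starting in $[t,t+W)$ is an arc of the pattern. In the next definition and lemma, the pattern is placed at $0$ and its arcs are regarded as available.

**Definition:** *A pattern is $g$-connecting if the following holds for all $x,x'\in[0,\tau)$ with $x\equiv x'\pmod g$. For every conforming path $\pi$ from $x'$ to a node at least $W$, there is a conforming path from $x$ to a node $y<W$ of $\pi$.*

**Lemma 1** *Let $\mathcal A$ be a nonempty family of nonempty sets of durations, and let $g$ be the greatest common divisor of all their elements. Then there is a $g$-connecting pattern with all terms in $\mathcal A$.*

**Proof:** We first treat a single $x$. Choose $A\in\mathcal A$ and let $h=\gcd A$. Choose $N\ge1$ so that every multiple of $h$ that is at least $N$ is a sum of elements of $A$. The durations occurring in $\mathcal A$ generate the finite group $g\mathbb Z/h\mathbb Z$. Hence there are $d_i\in A_i\in\mathcal A$, $1\le i\le n$, whose partial sums, including the empty sum, cover this group.

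Put $z_0=x$ and $d_0=0$. For $0\le i\le n$ choose
$$z_{i+1}\ge z_i+N+2\tau,\qquad z_{i+1}\equiv z_i+d_i\pmod h.$$
Take the pattern of length $z_{n+1}+1$ with $B_{z_i}=A_i$ for $1\le i\le n$ and all other terms equal to $A$. By induction on $i$, conforming paths from $x$ reach $z_i+d_i$, and hence reach every node of $(z_{i+1}-\tau,z_{i+1}]$ congruent to $z_{i+1}$ modulo $h$.

Suppose $\pi$ contains none of these latter nodes. Then it avoids $z_1,\dots,z_n$, so within the pattern it uses only durations in $A$ and stays in one class modulo $h$. This is the class of some $z_{i+1}$. But $\pi$ has a node in $(z_{i+1}-\tau,z_{i+1}]$, a contradiction.

Now treat $x=0,\dots,\tau-1$ in turn. If the pattern built so far has length $W'$, follow a fixed conforming path from $x$ to its first node $\bar x\ge W'$, and append the pattern constructed above for $\bar x-W'$. Conforming arcs preserve classes modulo $g$, so the result is $g$-connecting. ∎

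Next fix an integer $g\ge1$, a block $[t,t+L)$ with $L>\tau$, and a tolerance $\Delta\ge0$. A *crossing* is a path from $0$, with all durations divisible by $g$, that ends at its first node beyond the block. Let $X$ be the least cost of a crossing, with $X=\infty$ if there is none.

**Definition:** *The block is decisive if any two crossings of cost at most $X+\Delta$ share a node in the block.*

Let $m_-\le0\le m_+$ with $\delta=m_+-m_->0$. Call a menu *low* if some duration divisible by $g$ has rate at most $m_-$, and *high* if all its rates are at least $m_+$. The following halving argument was suggested by the disjoint occurrence inequality of van den Berg and Kesten [1985], but does not use it.

**Lemma 2** *Suppose low and high menus each have probability at least $p>0$, and*
$$(1+\log_2L)\,\Delta<\delta\sum_{s=t+\tau}^{t+L-1}\alpha^s.\tag{1}$$
*Then, given the menus before $t$, the block is decisive with probability at least $p^L$.*

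**Proof:** Fix the menus before $t$. We may assume that some path from $0$ with durations divisible by $g$ reaches the block, since otherwise there are no crossings. Fix a low menu and a high menu for each node of the block. For a subset $S$ of the block, let *mixture $S$* use the low menus on $S$ and the high menus elsewhere, and let $X(S)$ be its least crossing cost. Let $S_0$ be the whole block. Then $X(S_0)$ is finite.

Take any crossing of mixture $\emptyset$. Keep it up to its first node in the block, and continue in mixture $S_0$ by arcs of rate at most $m_-$ and duration divisible by $g$. Since $m_-\le0\le m_+$, comparing the two paths gives
$$X(\emptyset)\ge X(S_0)+\delta\sum_{s=t+\tau}^{t+L-1}\alpha^s.\tag{2}$$

Suppose no mixture is decisive. Then mixture $S$ has two crossings of cost at most $X(S)+\Delta$ that are disjoint in the block. One of them visits at most half of $S$. Let $S'$ be the part of $S$ that it visits. This crossing has the same cost in mixture $S'$, so
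$$|S'|\le|S|/2,\qquad X(S')\le X(S)+\Delta.$$
Starting from $S_0$, we reach $\emptyset$ in at most $1+\log_2L$ steps. This contradicts (1) and (2). Thus some mixture is decisive.

Now draw the low and high menus independently from their conditional laws. We obtain
$$\sum_SP(\text{decisive}\mid\text{low on }S,\ \text{high on }S_0\setminus S)\ge1.$$
The conditioning events are disjoint, and each has probability at least $p^L$. ∎

**Lemma 3** *Suppose a $g$-connecting pattern of length $W$ is placed at $t+L$ and all its arcs have rates in $[-b,b]$. Let $\pi$ be a conforming geodesic from $0$ to a node at least $t+L+W$, with all durations divisible by $g$. Then $\pi$ begins with a crossing of cost at most $X+2bW\alpha^{t+L}$.*

**Proof:** Extend a cheapest crossing through the pattern to a node $y<t+L+W$ of $\pi$. The extension costs at most $bW\alpha^{t+L}$. The part of $\pi$ from the end of its crossing to $y$ costs at least $-bW\alpha^{t+L}$. The result follows because $\pi$ is cheapest to $y$. ∎

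## 4 A Limiting Problem

Let $(\mu_k,\alpha_k)$, $k\ge1$, be any sequence of laws and discount factors with the same $\tau$. We construct a limit along a subsequence and show that it has at most one ray from $0$. The costs themselves need not converge under any scaling, so we take limits of their ranks.

### 4.1 Ranks and Scales

Let $D$ be uniform on $\{1,\dots,\tau\}$ and independent of the menus. Let $Q_k:(0,1)\to\mathbb R\cup\{+\infty\}$ be the quantile function of $\gamma_0(D)$ in problem $k$. Splitting atoms with independent uniform variables, give every arc a *rank* $u^k_t(d)$ such that its rate is $Q_k(u^k_t(d))$ and $u^k_t(D)$ is uniform on $(0,1)$. Menus together with their ranks are i.i.d. over $t$, and each rank has density at most $\tau$.

The *record* of a problem consists of its ranks and, for each finite sequence of consecutive arcs, a bit saying whether that sequence is a geodesic. Records lie in a compact metrizable product space. By passing to a subsequence and using Skorokhod's representation theorem, we may assume that they converge almost surely.

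Write $u_t(d)$ for the limiting ranks. From now on, "rank" means limiting rank unless a problem $k$ is specified. A geodesic of the limit is a sequence of arcs that is a geodesic in problem $k$ for all large $k$, and rays of the limit are defined from these geodesics.

The vectors $u_t$ are i.i.d. and their coordinates have no atoms. The limiting record is stationary, and its restrictions to disjoint intervals are independent. Hence every power of the shift is ergodic. By considering the countably many rational boxes, we also have almost surely:

**(R)** Every open condition on finitely many consecutive rank vectors that has positive probability holds at infinitely many positions in every arithmetic progression.

This holds for all conditions at once, so we may apply it to a condition chosen after seeing the record.

Let $\beta>0$ be the essential supremum of $\min_du_0(d)$. For integers $j\ge3$ put $\beta_j^-=\beta/j$ and $\beta_j^+=\beta-\beta/j$. Then
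$$P\big(\min_du_0(d)<\beta_j^-\big)>0,\qquad P\big(\min_du_0(d)>\beta_j^+\big)>0,\tag{3}$$
the first because $u_0(D)$ is uniform. Every menu has a finite rate, so the second implies that $Q_k(\beta_j^+)$ is finite for large $k$. Subtract a constant from the rates of each problem so that $Q_k(\beta/2)=0$, and define
$$\delta_k(j)=Q_k(\beta_j^+)-Q_k(\beta_j^-),\qquad b_k(j)=(2/\alpha_k)^j\,\delta_k(j).$$

**Definition:** *A sequence $(a_k)$ is moderate if, for some $j$, $|a_k|\le b_k(j)$ for all large $k$.*

Since $b_k(j+1)\ge2b_k(j)/\alpha_k$, moderate sequences are closed under addition, multiplication by constants, and division by $\alpha_k$.

Pass to a diagonal subsequence along which $\alpha_k$ converges and each of the statements "$\delta_k(j)=0$" and "$Q_k(u)\le b_k(j)$," for rational $u$, is eventually true or eventually false. Call the limit *degenerate* if $\delta_k(j)$ is eventually zero for every $j$. In that case every moderate sequence is eventually zero. Otherwise $\delta_k(j)$ is eventually positive for each sufficiently large $j$.

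Let $\theta$ be the supremum of the rational $u\in(0,1)$ for which $(Q_k(u))$ is moderate. Then $\theta\ge\beta$. Call an arc *light* if its rank is below $\theta$ and *heavy* if its rank is above $\theta$. Almost surely no rank equals $0$ or $\theta$, and every node has a light arc. The construction gives two properties.

**(L)** On each compact subinterval of $(0,\theta)$, $|Q_k|$ is bounded by a moderate sequence. In particular, the rate and cost of a light arc are moderate.

**(H)** The rate and cost of a heavy arc eventually strictly exceed any given moderate sequence. In particular, they are eventually positive.

Let $\mathcal A$ consist of the sets that are, with positive probability, the set of light durations at a node. Let $g$ be the greatest common divisor of their elements. Almost surely every light arc has duration divisible by $g$. Take a pattern $B$ of length $W$ from Lemma 1. There is an open interval $I$, with closure in $(0,\theta)$, for which the condition
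$$u_{t+s}(d)\in I\ \text{ for }d\in B_s,\qquad u_{t+s}(d)>\theta\ \text{ for }d\notin B_s\qquad(0\le s<W)$$
has probability $w>0$. When it holds, we say that there is a *connector* at $t$. Following light arcs to a late connector, which exists by (R), proves:

**(C)** If the arcs of an infinite path $\pi$ are eventually light, and $x$ is congruent modulo $g$ to its late nodes, then light paths lead from $x$ to arbitrarily late nodes of $\pi$.

### 4.2 Uniqueness of the Ray

We exclude heavy arcs from rays in two steps, and then compare light rays.

**Lemma 4** *Almost surely, no ray of the limit has infinitely many heavy arcs.*

**Proof:** Suppose $\pi$ is such a ray, and let $\lambda\ge\theta$ be the limit superior of the ranks of its arcs. Regarding $\lambda$ as a constant, apply Lemma 1 to the sets that equal $\{d:u_0(d)<\lambda\}$ with positive probability. This gives a $g'$-connecting pattern $B'$ of length $W'$, where $g'$ divides $g$. Ranks have no atoms, so for some $\eta>0$ the condition
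$$u_{t+s}(d)<\lambda-\eta\ \text{ for }d\in B'_s,\qquad u_{t+s}(d)>\lambda+\eta\ \text{ for }d\notin B'_s\qquad(0\le s<W')$$
has positive probability. By (R) it holds in infinitely many windows $[t,t+W')$. The ray conforms in all sufficiently late ones, and it enters infinitely many of these in the same class modulo $g'$. Let $x$ be a node of $\pi$ in that class.

Infinitely many arcs of $\pi$ are heavy and have rank above $\lambda-\eta$. (If $\lambda=\theta$, every heavy arc qualifies.) Select $W'+1$ of them after $x$, and then one of the above windows beyond them. Let $\rho$ follow light arcs from $x$ into the window and then arcs of the pattern to a node $y<t+W'$ of $\pi$.

Let $K_k$ be the least rate of a selected arc in problem $k$. For large $k$ it is finite and positive, and no arc of the pattern has a greater rate. Thus $\rho$ costs at most $W'K_k\alpha_k^t$ plus a moderate term. By (L) and (H), the part of $\pi$ from $x$ to $y$ costs at least $(W'+1)K_k\alpha_k^t$ plus a moderate term. Since that part is a geodesic, $(K_k)$ is moderate. This contradicts (H). ∎

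The next proof uses the fact that a positive cost is reduced by postponing it. When $\alpha_k\to1$ the reduction may be negligible. We then set a bounded boundary cost against a large bulk saving, in the spirit of Aizenman and Wehr [1990].

**Lemma 5** *Almost surely, no ray of the limit consists of one heavy arc followed by light arcs.*

**Proof:** Suppose that, for some $d$, such a ray with first duration $d$ starts at a given node with positive probability. By ergodicity, almost surely every class modulo $g$ contains the start of one. For $i\in\mathbb Z/g\mathbb Z$, choose such a ray $\pi_i$ starting at a node $x_i\equiv id$. After its first arc, $\pi_i$ stays in the class $(i+1)d$.

If $g$ divides $d$, then (C) gives a light path from $x_0$ to a late node of $\pi_0$. By (L) and (H), this path is eventually cheaper than $\pi_0$, which is impossible. Hence $g$ does not divide $d$.

*Postponing the heavy arcs.* Almost surely every rank $u_t(d)$ exceeds the essential infimum of its law. We can therefore choose $v$ below the ranks of the $g$ heavy first arcs with $P(u_0(d)<v)>0$. Say that there is a *gate* at $t$ if there is a connector at $t+\tau$ and each node $s\in[t,t+\tau)$ has $u_s(d)<v$ and all its ranks in $I'\cup(\theta,1]$. Here $I'\supseteq I$ is an open interval with closure in $(0,\theta)$, taken large enough that gates have positive probability. A gate has length $G=\tau+W$. Let $(b_k)$ be a moderate bound for $|Q_k|$ on $I'$.

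In problem $k$, let $K_i$ be the cost of the first arc of $\pi_i$, and let $S_i(t)$ be the total cost of its light arcs starting before $t$. By (C), some light path $\sigma_i$ from $x_i$ joins $\pi_{i-1}$ and then follows it. For all late $t$, the cost of the arcs of $\sigma_i$ starting before $t$ differs from $S_{i-1}(t)$ by a moderate sequence that does not depend on $t$.

Take a late gate at $t$. Follow $\sigma_i$ to its first node $z\ge t$, take the arc $(z,d)$, and use light arcs and the connector to join $\pi_i$ inside the gate. For large $k$, the rate of $(z,d)$ is at most that of the first arc of $\pi_i$, so its cost is at most $\alpha_kK_i$. On this path and on $\pi_i$, the light arcs from $t$ up to the junction have total cost at most $Gb_k$ in absolute value. Since $\pi_i$ is a ray, there is a nonnegative moderate sequence $(a_k)$, independent of $t$, such that
$$(1-\alpha_k)K_i+S_i(t)\le S_{i-1}(t)+a_k\quad\text{for all }i.\tag{4}$$
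This holds at each late gate once $k$ is sufficiently large.

Summing (4) over $i$ gives $(1-\alpha_k)\sum_iK_i\le ga_k$. This contradicts (H) if $\lim\alpha_k<1$. It is also impossible in the degenerate case, where $a_k$ is eventually zero.

*The remaining case.* Suppose $\alpha_k\to1$ and the limit is not degenerate. Going around the cycle of inequalities (4) gives
$$|S_0(t)-S_{-1}(t)|\le ga_k.\tag{5}$$
Choose $j$ so that, for large $k$, $\delta_k(j)>0$ and $a_k,b_k\le b_k(j)\le2^{j+1}\delta_k(j)$.

Let $L>\tau$ be arbitrary. By (3) and (R), there are late gates at $t$ and $t'=t+G+L$ with the following property. Between the gates, each multiple of $g$ has an arc of rank below $\beta_j^-$, and each other node has all ranks above $\beta_j^+$.

The ray $\pi_0$ avoids these multiples of $g$, and its arcs starting in the first gate cover at most $2G$ periods. Hence, for large $k$,
$$S_0(t')-S_0(t)\ge Q_k(\beta_j^+)(L-\tau)\alpha_k^{t'}-2Gb_k.$$
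The ray $\pi_{-1}$ stays on multiples of $g$. From its first node between the gates, a competing path can use arcs of rank below $\beta_j^-$. These are light, so the path remains on multiples of $g$ and can rejoin $\pi_{-1}$ by light arcs inside the second gate. Therefore
$$S_{-1}(t')-S_{-1}(t)\le Q_k(\beta_j^-)(L-\tau)\alpha_k^{t'}+4Gb_k.$$
Subtracting, and applying (5) at both gates, we obtain
$$\delta_k(j)(L-\tau)\alpha_k^{t'}\le2ga_k+6Gb_k\le2^{j+1}(2g+6G)\,\delta_k(j).$$
Divide by $\delta_k(j)$ and let $k\to\infty$. Then $L-\tau\le2^{j+1}(2g+6G)$, which is false for large $L$. ∎

**Theorem 6** *Almost surely, the limit has at most one ray from $0$.*

**Proof:** By Lemma 4, a ray with a heavy arc has a last one, and its tail from that arc contradicts Lemma 5. Thus all rays are light. Two distinct rays $\pi,\pi'$ from $0$ part at some node $x$ and never meet again.

Suppose the limit is degenerate. By (C), a light path leads from the node after $x$ on each ray to a late node of the other. For large $k$, all of the finitely many arcs involved have rate zero. One of the two arcs leaving $x$ has priority in problem $k$, say that of $\pi$. We then have a path to a node of $\pi'$ that is as cheap as $\pi'$ and lexicographically smaller, a contradiction.

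Now suppose the limit is not degenerate. Choose $j$ so that, for large $k$, $\delta_k(j)>0$ and $|Q_k|\le b_k(j)$ on $I$. In problem $k$, define low and high menus using $m_\pm=Q_k(\beta_j^\pm)$. Arcs of rank below $\beta_j^-$ are light, so their durations are divisible by $g$. By (3), there is therefore $p>0$ such that low and high menus each have probability at least $p$ for large $k$.

Choose $L$ with
$$2^{j+1}W(1+\log_2L)<L-\tau-j.$$
For the block $[t,t+L)$, take
$$\Delta=2b_k(j)W\alpha_k^{t+L}=2^{j+1}W\delta_k(j)\alpha_k^{t+L-j}.$$
The sum in (1) is at least $(L-\tau-j)\alpha_k^{t+L-j}$, so (1) holds.

Fix $x$. For $t>x+\tau$, let $E_t$ be the event that there are two geodesics from $0$ which end in $(t-\tau,t]$, share no node beyond $x$, and use only arcs with rank below $\theta$ and duration divisible by $g$. We read this event either in problem $k$, using its own ranks, or in the limit. It depends only on the data before $t$, and it decreases as $t$ increases.

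In problem $k$, suppose that $[t,t+L)$ is decisive and that the ranks form a connector at $t+L$. Two geodesics witnessing $E_{t+L+W+\tau}$ would conform to this connector, so by Lemma 3 they would meet in the block. Hence that event fails. By Lemma 2 and independence,
$$P_k(E_{t+L+W+\tau})\le(1-p^Lw_k)\,P_k(E_t),$$
where $w_k\to w$ is the probability of a connector in problem $k$. Each event involves finitely many bits and ranks, and no limiting rank equals $\theta$. The inequality therefore passes to the limit, and $P(E_t)\to0$.

Two rays parting at $x$ would witness every $E_t$. There are countably many $x$, so the theorem follows. ∎

## 5 Regeneration Point Problems with Random Data

In this section we bound the stopping time of the tie-breaking algorithm, derive Hausdorff convergence, and examine the assumptions.

### 5.1 Tie-Breaking Algorithm

In our notation, the algorithm of Ryan, Bean, and Smith [1987] is as follows.

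**Algorithm**

1. Set $T\gets\tau+1$.
2. Find the geodesic from $0$ to each decision epoch in $[T-\tau,T]$.
3. If these all begin with the same policy, return it. Otherwise, set $T\gets T+1$ and repeat step 2.

Let $H$ be the value of $T$ at termination, with $H=\infty$ if the algorithm never stops. A geodesic to a later epoch extends one of those tested, so a test passed at $T$ is passed at all later times. The original algorithm tests only when $T$ is a decision epoch, which delays it by less than $\tau$.

**Theorem 7** *For every integer $\tau\ge1$ and every $\epsilon\in(0,1)$ there is an integer $T(\tau,\epsilon)$ with the following property. Let $\alpha\in(0,1)$, and let the menus be i.i.d. with any law and with durations in $\{1,\dots,\tau\}$. Then*

*(i) $P\big(H>T(\tau,\epsilon)\big)\le\epsilon$. In particular, the algorithm stops almost surely.*

*(ii) For every summable continuation of the data examined, the policy returned begins the lexicographically least infinite horizon optimal strategy.*

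**Proof (i):** Otherwise there are $(\mu_k,\alpha_k)$ with $P_k(H>k)>\epsilon$ for all $k$. Form the limit of Section 4. For $n>\tau$, the event $H>n$ says that two geodesics from $0$ with different first arcs end in $[n-\tau,n]$. This depends on finitely many bits of the record, so it has probability at least $\epsilon$ in the limit.

These events decrease with $n$, so with probability at least $\epsilon$ they all occur. Some pair of distinct first arcs then works for infinitely many $n$. By König's lemma, each of the two arcs begins a ray. This contradicts Theorem 6.

**(ii):** This part is due to Ryan, Bean, and Smith. The lexicographically least optimal strategy is a ray, since otherwise one of its segments could be improved. It has a node in $[H-\tau,H]$, so it extends one of the geodesics tested. ∎

The theorem has a consequence for data that follow no probabilistic model.

**Corollary 8** *Let $T=T(\tau,\epsilon/2)$ and $N\ge T^2/\epsilon$. For any $\alpha\in(0,1)$ and any sequence of menus, $H\le T$ for all but a fraction $\epsilon$ of the permutations of the first $N$ menus.*

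**Proof:** The event $H>T$ depends on the first $T$ menus. If these are sampled with replacement from the given $N$, it has probability at most $\epsilon/2$. Sampling with and without replacement differ in total variation by at most $T^2/(2N)\le\epsilon/2$. ∎

The same comparison shows that a valid $T(\tau,\epsilon)$ is computable for rational $\epsilon$. Put $N=\lceil T^2/\epsilon\rceil$. Consider the assertion that $P(H>T)\le\epsilon/2$ for every $\alpha$ and every law uniform on a list of $N$ menus. It is a first-order sentence about real numbers, hence decidable by Tarski's theorem, and it is true for large $T$ by Theorem 7. When it is true, drawing the list from an arbitrary law $\mu$ gives $P_\mu(H>T)\le\epsilon$.

For bounded rates with some variability, the tail is explicitly geometric.

**Corollary 9** *Suppose the menus are i.i.d. and all finite rates lie in an interval of length $b$. Suppose the least rate $m$ of a menu satisfies $P(m\le m_-)\ge p$ and $P(m\ge m_-+\delta)\ge p$, where $p,\delta>0$. Apply Lemma 1 to the sets of available durations that have positive probability. Let $W$ be the length of the resulting pattern, and $w$ the probability that $W$ consecutive menus have exactly these sets available. If $2bW(1+\log_2L)<\delta(L-\tau)$, then for every $\alpha\in(0,1)$,*
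$$P\big(H>\tau+1+n(L+W)\big)\le(1-p^Lw)^n.$$

**Proof:** Subtract $m_-$ from all rates, so that the finite rates lie in $[-b,b]$. Consider $n$ consecutive stretches of length $L+W$, starting at node $1$. Condition (1) holds with $\Delta=2bW\alpha^{t+L}$. By Lemma 2, given the past, each stretch is a decisive block followed by the pattern with probability at least $p^Lw$. If this happens once, Lemma 3 shows that any two of the geodesics tested share a positive node. They then have the same first arc. ∎

### 5.2 Hausdorff Convergence

We now prove the property that Ryan, Bean, and Smith assume. For closed sets of strategies, Hausdorff convergence means that, for each $n$, the sets of initial segments with $n$ arcs eventually coincide.

**Theorem 10** *If the menus are i.i.d. and almost surely summable, then almost surely $\Pi^*(T)\to\Pi^*$ as $T\to\infty$ through the decision epochs.*

**Proof:** Neither set depends on the priorities. We may therefore take the priorities to be i.i.d., uniform, and independent of the costs. Apply Theorem 6 to a constant sequence of problems, whose limiting record has the law of the original record. By Fubini's theorem, for almost every cost sequence, almost every choice of priorities gives at most one ray from $0$. Fix such a cost sequence that is also summable.

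As in Schochetman and Smith [1998], call a strategy *efficient* if each of its initial segments is a cheapest path. Let $\mathcal E$ be the compact set of efficient strategies, and let $\rho$ be an initial segment of one of them. With positive probability, every arc of $\rho$ has top priority at its node. Choose such priorities with at most one ray.

The lexicographically least element of $\mathcal E$ begins with $\rho$ and is a ray. Every limit point of the geodesics from $0$ to $T$ is a ray, so these geodesics converge to it. Hence $\rho$ begins an element of $\Pi^*(T)$ for all large $T$. Conversely, by compactness, a path that begins an element of $\Pi^*(T)$ for infinitely many $T$ begins an efficient strategy. There are finitely many paths from $0$ with $n$ arcs, so $\Pi^*(T)\to\mathcal E$.

Clearly $\Pi^*\subseteq\mathcal E$. Given $\rho$ as above and $\pi^*\in\Pi^*$, take a late node $T$ of $\pi^*$. Replace the part of $\pi^*$ before $T$ by a cheapest path beginning with $\rho$. The resulting strategy is optimal. Since $\Pi^*$ is closed, $\mathcal E=\Pi^*$. ∎

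When $\mu$ is a point mass, this recovers the convergence that Ryan, Bean, and Smith establish for the discounted knapsack problem.

### 5.3 Examples

The first example gives a lower bound on the horizon.

**Example:** Let $\tau\ge2$ and $m=\lfloor\tau/2\rfloor$. A *good* menu offers the durations $2,4,\dots,2m$ at cost $0$. A *bad* menu offers the durations $1$ and $2$ at cost $1$. Each node is independently bad with probability $q\le1/2$. We claim that these laws force
$$T(\tau,\epsilon)\ge\tfrac12(8\epsilon)^{-m}\qquad\text{for }\epsilon<1/16.$$
The same bound applies to any stopping rule whose answer must be optimal for every summable continuation.

**Proof of Claim:** Let $F_T$ be the event that node $0$ is bad, nodes $1$ and $2$ are good, and no run $t,t+2,\dots,t+2(m-1)$ with $3\le t<T$ is entirely bad. Then
$$P(F_T)\ge q(1-q)^2(1-Tq^m).$$
On $F_T$, each $y\in[3,T+1]$ has a good predecessor among the positive numbers in $y-2,y-4,\dots,y-2m$. By induction, $y$ is reached at no cost from node $1$ or node $2$, according to its parity. Changing parity after the first arc has positive cost. Thus cheapest paths to odd nodes begin with duration $1$, and cheapest paths to even nodes begin with duration $2$. Hence $H>T$.

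From node $T$ onward, now offer only duration $2$, at cost $0$ on one parity and cost $1$ on the other. Either initial policy can be made uniquely optimal in this way. So on $F_T$, no valid rule can stop using only the first $T$ menus.

If $8\epsilon<q\le1/2$ and $Tq^m\le1/2$, then $P(F_T)>\epsilon$. Letting $q$ decrease to $8\epsilon$ proves the claim. ∎

The remaining examples show why Theorem 7 needs its assumptions.

**Example (dependence):** Take the same menus with $\tau=4$. Toss a fair coin at each node. Declare $t$ bad if the tosses at $t,t+1,t+2$ are heads, tails, tails. The menus are stationary, and stretches at least three periods apart are independent. Every bad node is followed by two good ones. With probability $1/8$ node $0$ is bad, and then $F_T$ holds for every $T$. In that case no valid rule ever stops.

**Example (no discounting):** Let $\alpha=1$, $\tau=2$, $c_t(1)=1$, and $c_t(2)=0$, with priority to duration $1$. Geodesics to odd nodes begin with duration $1$, and geodesics to even nodes begin with duration $2$. The algorithm never stops, although Theorem 7 is uniform over all $\alpha<1$.

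**Example (incommensurable durations):** Offer two free policies, of durations $1$ and $\sqrt2$, at all times. For a positive integer $n$, the epoch $n$ is reached only by repeating the first, and $n\sqrt2$ only by repeating the second. Every window tested contains epochs of both kinds, so the algorithm never stops.

## 6 Conclusions

For discounted regeneration point problems with bounded integer durations and i.i.d. menus, the tie-breaking algorithm needs no uniqueness, reachability, or convergence hypothesis. The forecast length that suffices at a given confidence level can be fixed before the costs, their distribution, or the interest rate are known. The same holds for sufficiently long lists of arbitrary menus in random order.

We have not determined the growth of $T(\tau,\epsilon)$. It is at least of order $\epsilon^{-\lfloor\tau/2\rfloor}$, and we leave open whether it is polynomial in $1/\epsilon$ for fixed $\tau$.
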